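# A Minimax Perspective on Open-Loop Reinforcement Learning with Random Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop reinforcement learning optimizes a sequence of $T$ actions from rollouts. When all rollouts start in the same state, Pontryagin's principle suggests that the number of rollouts per gradient need not grow with $T$. We determine how it grows when the initial state is random. We consider unknown time-varying dynamics and rewards on a cube of dimension $D\ge2$. The value functions have bounded derivatives of order $s$ in the state and square-summable Lipschitz constants in the actions. For deterministic dynamics and a smooth objective, estimating the gradient or finding a stationary action sequence, to fixed accuracy, has minimax cost $T^{2D/(D+2s)}$ rollouts. For the Gaussian-smoothed objective at a fixed noise scale, the gradient costs $T^{D/(D+2s)}$ rollouts, even under Gaussian disturbances with square-summable Lipschitz constants. Both rates are tight up to a factor $\log^3T$. They are attained by a blockwise regression method that needs neither stability nor controllability.

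**Keywords:** Reinforcement learning, Open-loop control, Minimax rates

## 1 Introduction

In open-loop reinforcement learning (RL), the learner searches for a good action sequence by running rollouts of an unknown system. The number of decision variables is proportional to the horizon $T$, so finite differences need order $T$ rollouts for each gradient. Eberhard, Vernade and Muehlebach (2025) observed that the states seen during training can remove this cost. One batch of rollouts provides Jacobian estimates at all times, and Pontryagin's costate recursion assembles them into a gradient. They argue that the batch size then depends only on the state and action dimensions, and that the method avoids the curse of dimensionality.

That argument uses a fixed initial state. In their locomotion experiments, as on most physical systems, the initial state is drawn afresh in each rollout. Two rollouts then differ both in their actions and in where they began, and the learner must separate these effects at every time step.

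We determine how the cost of this separation depends on the horizon. Under the assumptions of Section 3.1, with $s$-smooth value functions in dimension $D\ge2$, the answer is governed by

$$\gamma\doteq\frac{2D}{D+2s}\in(0,2).$$

We first give a model-free algorithm that, for deterministic dynamics, estimates the gradient to fixed accuracy from $O(T^\gamma)$ rollouts. We then prove that no adaptive learner improves on this by more than a factor $\log^3T$, even if it only has to find a stationary point. The state dimension therefore enters through the exponent of the horizon. We also obtain the exponent $\gamma/2$ for the smoothed gradient, and we determine how often the state must be measured to reach these rates.

**Related work.** The closest guarantees are those of Eberhard et al. (2025) and Pfrommer et al. (2023). Both fix the initial state. Our proofs draw on temporal-difference learning and on multiscale noise constructions from privacy and online learning. Appendix A gives the details.

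## 2 Background

States lie in $\mathcal X=[0,\rho]^D$ and actions in $\mathbb R^K$. A rollout draws $x_0$ from an unknown distribution and follows $x_{t+1}=f_t(x_t,u_t,w_t)$ for $t=0,\dots,T-1$, collecting rewards $r_t(x_t,u_t,w_t)$. The disturbances $w_t$ are independent standard Gaussian vectors and are not observed. The system is *deterministic* if $f_t$ and $r_t$ do not depend on $w_t$. Both $f_t$ and $r_t$ are unknown, and a terminal reward can be included in $r_{T-1}$. Since the system may vary with time, $\mathcal X$ can be a window moving along a nominal trajectory.

For an action sequence $\boldsymbol u=u_{0:T-1}$, define $v_T\doteq0$ and

$$q_t(x,w;\boldsymbol u)\doteq r_t(x,u_t,w)+v_{t+1}(f_t(x,u_t,w);\boldsymbol u),\qquad v_t(x;\boldsymbol u)\doteq\mathbb E\,q_t(x,w_t;\boldsymbol u).$$

All functions are assumed measurable, and each $v_t(\cdot;\boldsymbol u)$ bounded. The objective and its smoothing at noise scale $\sigma>0$ are

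$$J(\boldsymbol u)\doteq\mathbb E\,v_0(x_0;\boldsymbol u),\qquad J_\sigma(\boldsymbol u)\doteq\mathbb E\,J(\boldsymbol u+\sigma\boldsymbol\xi),\quad\boldsymbol\xi\sim\mathcal N(0,I_{TK}).$$

The latter is the expected return of a Gaussian open-loop policy.

**Rollout complexity.** A learner chooses each action sequence from its earlier observations and its own randomness. It sees the state and the accumulated reward at all multiples of a *sensing interval* $B_0\in\{1,\dots,T\}$ and at time $T$. Full observation is the case $B_0=1$.

For a class of systems, we consider the least number of rollouts with which some learner meets one of the following requirements on every system in the class:

- $M_\sigma$: given $\bar{\boldsymbol u}$, return $\hat{\boldsymbol g}$ with $\mathbb E\|\hat{\boldsymbol g}-\nabla J_\sigma(\bar{\boldsymbol u})\|^2\le\varepsilon^2$.
- $M_\nabla$: given $\bar{\boldsymbol u}$, return $\hat{\boldsymbol g}$ with $\mathbb E\|\hat{\boldsymbol g}-\nabla J(\bar{\boldsymbol u})\|^2\le\varepsilon^2$.
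- $M_{\rm stat}$: return $\hat{\boldsymbol u}$ with $\mathbb E\|\nabla J(\hat{\boldsymbol u})\|^2\le\varepsilon^2$.

Norms are Euclidean for vectors and spectral for matrices. The constants $c,C>0$ depend only on $D$, $K$ and $s$, and may change from line to line.

## 3 Method

A costate describes the value function near one trajectory. With a random start, we need a description that holds across a whole batch of trajectories. We therefore fit the values in a linear space $\mathcal F$ of functions on $\mathcal X$. Every fit introduces an approximation error, so we fit only once per block of $B$ steps.

> **Algorithm 1: Blockwise gradient estimation**
>
> **Input:** action sequence $\bar{\boldsymbol u}$, number of rollouts $M$, noise scale $\sigma$, function space $\mathcal F$, and block length $B$ (a multiple of $B_0$, possibly larger than $T$).
>
> Let $n=\lceil T/B\rceil$ and $t_k=\min\{kB,T\}$. Block $k$ consists of the times $t_k\le t<t_{k+1}$.
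>
> *Forward passes.* Roll out $\bar{\boldsymbol u}+\sigma\boldsymbol\xi^i$ for independent $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M\sim\mathcal N(0,I)$. For each block $k$, form
> - the vector $R_k\in\mathbb R^M$ of rewards collected in the block;
> - the matrix $\Xi_k$ whose $i$th row is the part of $\boldsymbol\xi^i$ in the block;
> - the orthogonal projection $\Pi_k$ of $\mathbb R^M$ onto $\{(p(x^i_{t_k}))_{i\le M}:p\in\mathcal F\}$.
>
> *Backward pass.* Set $\hat V_n=0$. For $k=n-1,\dots,0$, set
> $$\hat V_k=\Pi_k(R_k+\hat V_{k+1}),\qquad\hat g_k=\frac1{\sigma M}\,\Xi_k^\top(R_k+\hat V_{k+1}-\hat V_k).$$
> If $\|\Xi_k\|>3\sqrt M$, replace $\hat g_k$ by $0$.
>
> **Output:** $\hat{\boldsymbol g}=(\hat g_0,\dots,\hat g_{n-1})$.

For affine $\mathcal F$ and $B=1$, the slopes of the fits follow the costate recursion, with regression estimates in place of the derivatives.

### 3.1 Accuracy of Algorithm 1

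We use three assumptions. The error bound in this subsection needs only the first.

**Assumption 1.** Each $q_t$ is $G_t$-Lipschitz in $u_t$ and $W_t$-Lipschitz in $w$, uniformly in its other arguments, where $\sum_tG_t^2\le G^2$ and $\sum_tW_t^2\le W^2$.

This implies $\|\nabla J_\sigma\|\le G$. It concerns values only, so it does not require nearby trajectories to remain close.

**Assumption 2.** For an integer $s\ge1$, each $v_t(\cdot;\boldsymbol u)$ is $s$ times continuously differentiable, with all partial derivatives of order $s$ bounded in absolute value by $H$.

For $s=2$, this says that the costate is a Lipschitz function of the state. No assumption is made on how the states are distributed in $\mathcal X$.

**Assumption 3.** The system is deterministic and $\nabla J$ is $L$-Lipschitz.

We use this assumption only to pass from $J_\sigma$ to $J$. Under it, we take $W=0$.

Write $V_t(x)\doteq\mathbb E\,v_t(x;\bar{\boldsymbol u}+\sigma\boldsymbol\xi)$ and $\bar G^2\doteq G^2+W^2/\sigma^2$.

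**Theorem 1.** *Suppose Assumption 1 holds, $\mathcal F$ has dimension $d$, and every $V_t$ is within uniform distance $a$ of a function in $\mathcal F$. If $M\ge BK$, then Algorithm 1 satisfies*

$$\mathbb E\|\hat{\boldsymbol g}-\nabla J_\sigma(\bar{\boldsymbol u})\|^2\le72\,\frac{(BK+d)\,\bar G^2}{M}+288\,\frac{Ta^2}{B\sigma^2}.\tag{1}$$

*Proof.* See Appendix B. ∎

### 3.2 Choosing the block length

The horizon appears only in the approximation term of (1). Blocks of length $B\approx d$ divide that term by $d$, while increasing the first term only by a constant factor. For piecewise polynomials, this improves the decay of the approximation term from $d^{-2s/D}$ to $d^{-1-2s/D}$. Define

$$\Lambda_\sigma\doteq\frac{H\rho^s\sqrt T}{\sigma\varepsilon},\qquad\Lambda\doteq\frac{H\rho^sLT}{\varepsilon^2}.$$

**Theorem 2.** *Let $0<\varepsilon\le G$.*

*(a) Over systems satisfying Assumptions 1 and 2,*
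$$M_\sigma\le C\,(\bar G/\varepsilon)^2\,(B_0+\Lambda_\sigma^\gamma).$$

*(b) Over systems satisfying Assumptions 1–3,*
$$M_\nabla\le C\,(G/\varepsilon)^2\,(B_0+\Lambda^\gamma).$$

*(c) Over systems satisfying Assumptions 1–3 and $\sup J-J(0)\le\Delta$, where $\Delta>0$,*
$$M_{\rm stat}\le C\,\lceil L\Delta/\varepsilon^2\rceil\,(G/\varepsilon)^2\,(B_0+\Lambda^\gamma).$$

*Proof.* See Appendix C. ∎

## 4 Optimality

### 4.1 Lower bounds

Algorithm 1 perturbs actions nonadaptively, and the optimizer behind Theorem 2(c) discards its data after every step. The next theorem shows that neither adaptive perturbations nor the reuse of data can improve the exponent.

**Theorem 3.** *Let $D\ge2$ and $0<\varepsilon\le G/5$. Over the respective classes of Theorem 2,*

$$M_\sigma\ge c\left(B_0+\frac{\Lambda_\sigma^\gamma}{\log^3(2+T+\Lambda_\sigma)}\right),\qquad M_\nabla\ge c\left(B_0+\frac{\Lambda^\gamma}{\log^3(2+T+\Lambda)}\right).$$

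*If also $\Delta\ge50\varepsilon^2/L$, then*

$$M_{\rm stat}\ge\frac{c\,\Lambda^\gamma}{\log^3(2+T+\Lambda)}.$$

*These bounds hold for deterministic systems with $x_0$ uniform on $\mathcal X$, even if the learner sees $x_0$ before choosing its actions.*

*Proof.* See Appendix D. ∎

**Idea of the proof.** Each action changes the reward by a small unknown amount of order $b$. We mask these changes by adding a random smooth function of the state to the accumulated reward. Such a function can have unpredictable values of size about $M^{-s/D}$ at $M$ random points.

The mask must also vary suitably in time. Independent masks could be averaged away within one rollout, and a random walk of masks would violate Assumption 2. A mask with equal variance on every dyadic time scale avoids both problems at a logarithmic cost. Averaging over rollouts then leaves an error of about $M^{-1/2-s/D}$, which the learner must bring below $b$. For the exact objective, $b$ is of order $\varepsilon^2/(LT)$.

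### 4.2 Consequences

Fix all parameters other than $T$ and $B_0$, with $H>0$ and subject to the conditions of Theorem 3. Up to a factor $O(\log^3T)$, the rollout complexities are as follows.

| Task | Full observation ($B_0=1$) | Endpoints only ($B_0=T$) |
|---|---|---|
| Smoothed gradient | $T^{D/(D+2s)}$ | $T$ |
| Exact gradient | $T^{2D/(D+2s)}$ | $\max\{T,\ T^{2D/(D+2s)}\}$ |

Under full observation, finding a stationary point has the same rate as estimating the exact gradient.

**The value of intermediate observations.** For the smoothed gradient, intermediate observations always save a power of $T$. For the exact gradient, they save a power of $T$ if and only if $D<2s$. When only Lipschitz costates are assumed, this worst-case advantage is lost in dimension four.

**Sensing.** The sensing interval enters additively. When $D<2s$, about $T^{1-\gamma}$ equally spaced measurements per rollout suffice to estimate the exact gradient at the optimal rate.

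**Small resets.** Now let the width $\rho$ of the state window depend on $T$, and take $B_0=1$. If $\rho=O(T^{-1/s})$, then $M_\nabla$ is bounded independently of $T$. If $\rho=T^{-\alpha}$ with $\alpha<1/s$, it grows polynomially in $T$.

## 5 Discussion

A random initial state is enough to make the cost of a gradient grow polynomially with the horizon, even with deterministic dynamics and exact measurements. Smoothness in the state lowers the exponent toward zero, the value suggested by the Pontryagin argument. High dimension raises it toward two, the exponent of noisy black-box optimization in $T$ variables (Shamir, 2013).

**Limitations.** The dependence on the accuracy is not settled. Besides the logarithms, our bounds differ by $(G/\varepsilon)^2$ or $(\bar G/\varepsilon)^2$, and by a further $L\Delta/\varepsilon^2$ for stationarity. We do not determine the rate for $D=1$, or for the exact objective under disturbances.

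The hard systems have unknown time-varying rewards. Appending a clock and a reward accumulator turns them into systems with unknown time-invariant dynamics and a known terminal reward, as in Eberhard et al. (2025). The observations are unchanged, but $D$ then excludes these two coordinates. The hard systems also never forget their initial state. Contracting systems may be easier, and the lower bounds do not apply to a simulator that can repeat an initial state.

## Appendix A. Related work

Eberhard et al. (2025) prove convergence given sufficiently accurate Jacobians, and support their horizon-independent rollout count by a heuristic argument and experiments. Pfrommer et al. (2023) prove polynomial sample complexity for trajectory optimization with learned local linear models, under measurement noise and a fixed initial state. Bastani (2020) analyzes particular gradient estimators in nearly deterministic systems. The lower bounds of Shamir (2013), Paczolay et al. (2026) and Cesani et al. (2026) use black-box or finite-state instances. To our knowledge, the joint dependence on horizon, state dimension and smoothness in Theorems 2 and 3 is new.

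The backward pass of Algorithm 1 is a multi-step, finite-horizon form of least-squares temporal-difference learning (Bradtke and Barto, 1996; Tsitsiklis and Van Roy, 2001). Trading approximation error against variance through the look-ahead length is also a known idea (Schulman et al., 2016; Duan and Wainwright, 2022). Cheikhi and Russo (2023) showed, asymptotically and for finite chains, that temporal-difference errors can largely cancel in value differences. Lemma 4 below expresses such a cancellation. Its second part uses the telescoping argument for products of projections familiar from the quantum union bound (Gao, 2015). The passage from $J_\sigma$ to $J$ is standard (Nesterov and Spokoiny, 2017).

The lower bound is an Assouad-type argument. Its mask has the form of potential-based reward shaping (Ng et al., 1999). The dyadic time structure is that of the binary-tree mechanism (Dwork et al., 2010; Chan et al., 2011), and a related process underlies the bandit lower bound of Dekel et al. (2014). The quantity $M^{-1/2-s/D}$ is the classical error of randomized integration (Bakhvalov, 1959).

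## Appendix B. Proof of Theorem 1

We use two standard facts.

1. A centered $\lambda$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb Ee^{\kappa Z}\le e^{\kappa^2\lambda^2/2}$ for all real $\kappa$ (Boucheron et al., 2013, Theorem 5.5). We call a variable with this property $\lambda$-sub-Gaussian. It satisfies $\mathbb EZ^2\le\lambda^2$ and $\mathbb EZ^4\le16\lambda^4$.
2. A standard Gaussian $M\times p$ matrix with $p\le M$ has norm greater than $3\sqrt M$ with probability at most $e^{-M/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Let $\mathcal H_k$ be generated by all initial states and by all perturbations and disturbances before time $t_k$. Then $\Pi_k$ is $\mathcal H_k$-measurable. Define the following vectors in $\mathbb R^M$:

$$Y_k\doteq(V_{t_k}(x^i_{t_k}))_i,\qquad\eta_k\doteq R_k+Y_{k+1}-Y_k,\qquad\beta_k\doteq(I-\Pi_k)Y_k.$$

The approximation hypothesis gives $\|\beta_k\|^2\le Ma^2$.

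In a single rollout, condition on the past up to time $t$. The increment $r_t+V_{t+1}(x_{t+1})-V_t(x_t)$ is then a centered function of $(\xi_t,w_t)$. Up to a constant, it is the average of $q_t$ over the later perturbations. Its Lipschitz constant is therefore at most $(\sigma^2G_t^2+W_t^2)^{1/2}$. Applying fact 1 successively shows that, given $\mathcal H_k$, the entries of $\eta_k$ are independent, centered and $\lambda_k$-sub-Gaussian, where

$$\lambda_k^2\doteq\sum_{t_k\le t<t_{k+1}}(\sigma^2G_t^2+W_t^2),\qquad\sum_k\lambda_k^2\le\sigma^2\bar G^2.\tag{2}$$

The errors $e_k\doteq\hat V_k-Y_k$ satisfy $e_n=0$ and $e_k=\Pi_k(e_{k+1}+\eta_k)-\beta_k$. By linearity, $e_k=e'_k+e''_k$, where $e'_n=e''_n=0$ and

$$e'_k=\Pi_k(e'_{k+1}+\eta_k),\qquad e''_k=\Pi_ke''_{k+1}-\beta_k.$$

The residual used by the algorithm is

$$R_k+\hat V_{k+1}-\hat V_k=\eta_k+(e'_{k+1}-e'_k)+(e''_{k+1}-e''_k),\tag{3}$$

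so only the increments of the errors matter.

**Lemma 4.** *We have*

$$\mathbb E\sum_k\|e'_{k+1}-e'_k\|^2\le2d\sigma^2\bar G^2\qquad\text{and}\qquad\sum_k\|e''_{k+1}-e''_k\|^2\le4nMa^2.$$

*Proof.* Backward induction gives $\mathbb E[e'_k\mid\mathcal H_k]=0$. Since $\Pi_k\eta_k$ is $\mathcal H_{k+1}$-measurable, it follows that

$$\mathbb E\langle e'_k,\eta_k\rangle=\mathbb E\langle e'_{k+1},\Pi_k\eta_k\rangle+\mathbb E\|\Pi_k\eta_k\|^2=\mathbb E\|\Pi_k\eta_k\|^2\le d\lambda_k^2.$$

The last step uses $\operatorname{tr}\Pi_k\le d$ and $\operatorname{Cov}(\eta_k\mid\mathcal H_k)\preceq\lambda_k^2I$. The vector $e'_k$ is orthogonal to $e'_{k+1}+\eta_k-e'_k$, and hence

$$\|e'_{k+1}-e'_k\|^2=\|e'_{k+1}\|^2-\|e'_k\|^2+2\langle e'_k,\eta_k\rangle.$$

Summing over $k$, taking expectations and using (2) proves the first claim.

For the second, $\beta_k$ is orthogonal to the range of $\Pi_k$, so $\|e''_k\|^2=\|\Pi_ke''_{k+1}\|^2+\|\beta_k\|^2$. Consequently,

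$$\sum_k\|(I-\Pi_k)e''_{k+1}\|^2=\sum_k\left(\|e''_{k+1}\|^2-\|e''_k\|^2+\|\beta_k\|^2\right)\le\sum_k\|\beta_k\|^2\le nMa^2.$$

The claim follows from $e''_{k+1}-e''_k=(I-\Pi_k)e''_{k+1}+\beta_k$. ∎

**Proof of Theorem 1.** Let $g_k$ be the part of $\nabla J_\sigma(\bar{\boldsymbol u})$ in block $k$. Differentiating the Gaussian density gives

$$\sigma\nabla J_\sigma(\bar{\boldsymbol u})=\mathbb E[J(\bar{\boldsymbol u}+\sigma\boldsymbol\xi)\,\boldsymbol\xi].$$

The vector of returns equals $Y_0+\sum_j\eta_j$. The centered matrix $\Xi_k$ is independent of $Y_0$ and of $\eta_j$ for $j<k$. It is $\mathcal H_j$-measurable for $j>k$. Only $\eta_k$ contributes to the correlation, and so

$$g_k=\mathbb E[\Xi_k^\top\eta_k]/(\sigma M).$$

The vector $\Xi_k^\top\eta_k$ is a sum of $M$ independent, identically distributed terms. A row $\xi$ of $\Xi_k$ satisfies $\mathbb E\|\xi\|^4\le3(BK)^2$. By Cauchy–Schwarz, each term has second moment at most $7BK\lambda_k^2$. Thus

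$$\sum_k\mathbb E\left\|\frac{\Xi_k^\top\eta_k}{\sigma M}-g_k\right\|^2\le\frac{7BK\bar G^2}{M}.\tag{4}$$

By fact 2, the blocks that the algorithm sets to zero contribute at most $e^{-M/2}G^2\le G^2/M$ to the expected squared error. On the other blocks, $\|\Xi_k\|^2\le9M$. We apply $\|x+y+z\|^2\le2\|x\|^2+4\|y\|^2+4\|z\|^2$ to the three errors arising from (3). With (4) and Lemma 4, this gives

$$\mathbb E\|\hat{\boldsymbol g}-\nabla J_\sigma(\bar{\boldsymbol u})\|^2\le\frac{(1+14BK+72d)\bar G^2}{M}+\frac{144\,na^2}{\sigma^2}.\tag{5}$$

If $B\le T$, then $n\le2T/B$, and (1) follows.

If $B>T$, there is one block, and $e''_1-e''_0=\beta_0$ is independent of $\Xi_0$. Hence $\mathbb E\|\Xi_0^\top\beta_0\|^2\le TKMa^2$. The last term of (5) can then be replaced by $4TKa^2/(\sigma^2M)$. This is at most $4Ta^2/(\sigma^2B)$, which proves (1) in this case too. ∎

## Appendix C. Proof of Theorem 2

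**(a)** Divide $\mathcal X$ into $m^D$ equal cubes. Let $\mathcal F$ consist of the functions that are polynomials of degree less than $s$ on each cube, so that $d\le Cm^D$. By Taylor's theorem, each $v_t(\cdot;\boldsymbol u)$ is within $a=CH\rho^sm^{-s}$ of its piecewise Taylor polynomial. Averaging over $\boldsymbol u$ gives the same approximation for $V_t$.

Let $B$ be the smallest multiple of $B_0$ that is at least $m^D$. The second term of (1) is at most $C\varepsilon^2\Lambda_\sigma^2m^{-D-2s}$. We can make it at most $\varepsilon^2/2$ with an integer $m\ge1$ satisfying $m^D\le C(1+\Lambda_\sigma^\gamma)$.

Now take $M=\lceil144(BK+d)\bar G^2/\varepsilon^2\rceil$. This is at least $BK$, and it makes the first term of (1) at most $\varepsilon^2/2$. Since $B\le B_0+m^D$, the claim follows.

**(b)** Choose $\sigma=\varepsilon/(2L\sqrt{TK})$. Assumption 3 gives

$$\|\nabla J_\sigma(\bar{\boldsymbol u})-\nabla J(\bar{\boldsymbol u})\|\le L\sigma\,\mathbb E\|\boldsymbol\xi\|\le\varepsilon/2.$$

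Apply (a) with $W=0$ and accuracy $\varepsilon/2$. The corresponding value of $\Lambda_\sigma$ is $4\sqrt K\,\Lambda$. The triangle inequality in mean square finishes the proof.

**(c)** Start at $\boldsymbol u^{(0)}=0$ and set $\boldsymbol u^{(j+1)}=\boldsymbol u^{(j)}+\hat{\boldsymbol g}^{(j)}/L$. Each $\hat{\boldsymbol g}^{(j)}$ is a fresh estimate from (b) with mean squared error at most $\varepsilon^2/2$. Smoothness gives

$$J(\boldsymbol u^{(j+1)})-J(\boldsymbol u^{(j)})\ge\frac{\|\nabla J(\boldsymbol u^{(j)})\|^2-\|\hat{\boldsymbol g}^{(j)}-\nabla J(\boldsymbol u^{(j)})\|^2}{2L}.$$

Summing over $N=\lceil4L\Delta/\varepsilon^2\rceil$ steps yields

$$\frac1N\sum_{j<N}\mathbb E\|\nabla J(\boldsymbol u^{(j)})\|^2\le\frac{2L\Delta}N+\frac{\varepsilon^2}2\le\varepsilon^2.$$

Return one of these $N$ iterates uniformly at random. ∎

## Appendix D. Proof of Theorem 3

Rescaling the state replaces $H$ by $H\rho^s$, so we assume $\rho=1$. Our systems use only the first action coordinate, and we take $\bar{\boldsymbol u}=0$.

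We first construct a smooth random function whose values at random points contain independent noise. Two close points have nearly equal values, which limits how much independent noise there can be. Controlling such pairs is the only use of $D\ge2$.

**Lemma 5.** *Let $D\ge2$ and $M\ge1$. There are a positive integer $m\le C(M\log2M)^{1/D}$ and a smooth centered Gaussian field $\zeta$ on $[0,1]^D$ with the following properties.*

*(a) For $\lambda\ge1$, all partial derivatives of $\zeta$ of order $s$ are bounded by $C\lambda m^s$, except with probability at most $Cm^De^{-\lambda^2/2}$.*

*(b) Let $x^1,\dots,x^M$ be independent and uniform. With probability at least $0.9$ over these points, there are $\omega_i>0$ with $\sum_i\omega_i\le60M$ such that the covariance matrix $\Sigma$ of $(\zeta(x^i))_i$ satisfies $\Sigma\succeq\operatorname{diag}(1/\omega_i)$.*

*Proof.* Let $m=\lceil(C_1M\log2M)^{1/D}\rceil$, with $C_1$ large, and divide the domain into $m^D$ equal cubes. For a cube $Q$ with center $c_Q$, write $z_Q=m(x-c_Q)$. Fix a smooth function $\psi$ that equals one on $[-\frac12,\frac12]^D$ and is supported in $(-1,1)^D$. Define

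$$\zeta(x)\doteq\sum_Q\sum_{\alpha\in\mathbb N_0^D}N_{Q,\alpha}\,\Phi_{Q,\alpha}(x),\qquad\Phi_{Q,\alpha}(x)\doteq\psi(z_Q)\,(z_Q/2)^\alpha,$$

where the $N_{Q,\alpha}$ are independent standard Gaussians.

*Smoothness.* We have $\mathbb P(|N_{Q,\alpha}|>\lambda(1+|\alpha|))\le2e^{-\lambda^2/2}e^{-|\alpha|}$. The sum of these probabilities is at most $Cm^De^{-\lambda^2/2}$. Derivatives of $\Phi_{Q,\alpha}$ of order $s$ are bounded by $Cm^s(1+|\alpha|)^s2^{-|\alpha|}$, and at most $3^D$ cubes contribute at any point. Summing over $\alpha$ proves (a). The same estimates for other orders show that $\zeta$ is almost surely smooth.

*The covariance.* Put $\delta_{ij}=m\|x^i-x^j\|_\infty$, which is almost surely positive for $i\ne j$. Call $j\ne i$ a neighbor of $i$, written $j\sim i$, if $\delta_{ij}\le3/2$. Let $n_i$ be the number of neighbors of $i$, and set

$$\omega_i\doteq\prod_{j\sim i}\frac{32}{\delta_{ij}^2}.$$

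Fix $i$ and use the coordinates $z=z_Q$ of the cube $Q$ containing $x^i$. For each neighbor $j$, choose a coordinate $k(j)$ in which $z^i$ and $z^j$ differ by $\delta_{ij}$. The polynomial

$$P_i(z)\doteq\prod_{j\sim i}\frac{z_{k(j)}-z^j_{k(j)}}{z^i_{k(j)}-z^j_{k(j)}}$$

equals one at $z^i$ and zero at its neighbors. All remaining points lie outside the support of $\psi$.

Let $p_i$ be the coefficient vector of $\psi P_i$ in the functions $\Phi_{Q,\alpha}$, with zero coefficients for all other cubes. Then $\langle p_i,\Phi(x^j)\rangle=\mathbf 1\{i=j\}$. In the basis $(z/2)^\alpha$, the factor of $P_i$ indexed by $j$ has coefficient $\ell_1$ norm at most $4/\delta_{ij}$, because $\|z^j\|_\infty\le2$. This norm is submultiplicative and dominates the $\ell_2$ norm. Hence $\|p_i\|^2\le2^{-n_i}\omega_i$.

Given $y\in\mathbb R^M$, set $p=\sum_iy_ip_i/\omega_i$. Vectors $p_i$ from different cubes are orthogonal, and the cube of $x^i$ contains at most $n_i+1\le2^{n_i}$ points. Therefore

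$$\|p\|^2\le\sum_i\frac{y_i^2}{\omega_i},\qquad\Big\langle p,\sum_jy_j\Phi(x^j)\Big\rangle=\sum_i\frac{y_i^2}{\omega_i}.$$

Cauchy–Schwarz gives $y^\top\Sigma y=\|\sum_jy_j\Phi(x^j)\|^2\ge\sum_iy_i^2/\omega_i$.

*The weights.* Since $D\ge2$, the probability that some $\delta_{ij}<1/M$ is at most $M^2(2/(Mm))^D\le(2/m)^D$. This is at most $0.05$ for large $C_1$.

Define $\bar\omega_i$ like $\omega_i$, with $\max\{\delta_{ij},1/M\}$ in the denominators. View it as a product over all $j\ne i$, in which non-neighbors contribute one. Given $x^i$, these factors are independent, and each has mean at most

$$1+\frac{32}{m^D}\int_{\|z\|_\infty\le3/2}\frac{dz}{\max\{\|z\|_\infty,1/M\}^2}\le1+\frac{C\log2M}{m^D}\le1+\frac1M,$$

again for large $C_1$. Thus $\mathbb E\bar\omega_i\le e$. Markov's inequality gives $\sum_i\bar\omega_i\le60M$ with probability at least $0.95$. Combining the two events proves (b). ∎

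**The hard systems.** Fix $b,\tau>0$. For $\theta\in\{0,1\}^T$ and smooth functions $\varphi_0=0,\varphi_1,\dots,\varphi_T$, let $x_0$ be uniform and set

$$f_t(x,u,w)=x,\qquad r_t(x,u,w)=b\sin\left(\frac u\tau+\frac{\pi\theta_t}2\right)+\varphi_{t+1}(x)-\varphi_t(x).\tag{6}$$

Call the system *admissible* if the derivatives of order $s$ of every $\varphi_t$ are bounded by $H/2$. The value $v_t$ equals $\varphi_T-\varphi_t$ plus a function of the actions, so admissible systems satisfy Assumption 2. Moreover, $G_t=b/\tau$ and $W_t=0$ are valid Lipschitz constants, $\nabla J$ is $(b/\tau^2)$-Lipschitz, and $\sup J-J(0)\le2bT$.

**Lemma 6.** *Consider a fully observing learner that uses*

$$M\le\frac{c\,(H/b)^\gamma}{\log^3(2+T+H/b)}$$

*rollouts and may see all initial states in advance. For each $t$, let $A_t^0,A_t^1\ge0$ be functions of its output with $A_t^0+A_t^1\ge1$. Then some admissible system satisfies $\mathbb E\sum_tA_t^{\theta_t}\ge T/3$.*

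*Proof.* Draw $\theta$ uniformly. If $M=0$, take $\varphi=0$ and average over $\theta$. Assume now that $M\ge1$.

*The prior.* Let $\ell=1+\lceil\log_2T\rceil$, and consider the dyadic subintervals $I$ of $\{1,\dots,2^{\ell-1}\}$. Each integer in this set lies in $\ell$ of them, and each suffix is a disjoint union of at most $\ell$ of them. Take independent copies $\zeta_I$ of the field in Lemma 5, independent of $\theta$, and set

$$\varphi_t\doteq\nu\sum_{I\ni t}\zeta_I\qquad(1\le t\le T).$$

Each $\varphi_t$ has the law of $\nu\sqrt\ell\,\zeta$. By Lemma 5(a) and a union bound over $t$, we can choose

$$\lambda^2=C\log(2Tm),\qquad\nu=\frac{H}{C\lambda\sqrt\ell\,m^s}$$

so that the system is admissible with probability at least $0.95$. For now we do not condition on this event.

*Information about one bit.* Fix $t$. Condition on the other bits of $\theta$ and on initial states $x^1,\dots,x^M$ satisfying Lemma 5(b). The remaining observations in rollout $i$ are the accumulated rewards

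$$y_h^i=\sum_{j<h}b\sin\left(\frac{u_j^i}\tau+\frac{\pi\theta_j}2\right)+\nu\sum_{I\ni h}\zeta_I(x^i),\qquad1\le h\le T.$$

By the covariance bound, we may write

$$\zeta_I(x^i)=Z_I^i/\sqrt{\omega_i}+\tilde Z_I^i$$

without changing the joint law. Here the $Z_I^i$ are independent standard Gaussians, and $\tilde Z$ is a Gaussian array independent of them. Condition also on $\tilde Z$ and on the learner's randomness.

Given the earlier rollouts, the actions in rollout $i$ are fixed and the variables $(Z_I^i)_I$ are fresh. Changing $\theta_t$ adds a common amount, at most $2b$ in absolute value, to all $y_h^i$ with $h>t$. The same change is obtained by shifting at most $\ell$ of the variables $Z_I^i$, each by at most $2b\sqrt{\omega_i}/\nu$.

By data processing and the chain rule, the Kullback–Leibler divergence between the two laws of all observations is therefore at most

$$\sum_i\frac{2\ell b^2\omega_i}{\nu^2}\le\frac{120\,\ell Mb^2}{\nu^2}\le CM\ell^2\lambda^2m^{2s}\,\frac{b^2}{H^2}.\tag{7}$$

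Write $\iota=\log(2+T+H/b)\ge1$. The hypothesis on $M$ implies that $\ell$, $\lambda^2$ and $\log2M$ are at most $C\iota$. Since $2/\gamma=1+2s/D$, the right side of (7) is at most

$$CM^{1+2s/D}\iota^{3+2s/D}\,\frac{b^2}{H^2}\le C(M\iota^3)^{2/\gamma}\,\frac{b^2}{H^2}\le\frac1{50}$$

when $c$ is small. Pinsker's inequality bounds the conditional total variation distance by $0.1$. The initial states fail Lemma 5(b) with probability at most $0.1$. Hence the laws of the learner's output given $\theta_t=0$ and given $\theta_t=1$ are within total variation distance $0.2$.

*Conclusion.* The truncations $\min\{A_t^0,1\}$ and $\min\{A_t^1,1\}$ still sum to at least one. Thus

$$\mathbb E\min\{A_t^{\theta_t},1\}\ge\tfrac12(1-0.2)=0.4.$$

Inadmissible systems contribute at most $0.05$ to this expectation. Summing over $t$ gives $\mathbb E[\mathbf 1\{\text{admissible}\}\sum_tA_t^{\theta_t}]\ge0.35\,T$, which proves the claim. ∎

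**Proof of Theorem 3.** In the first three steps, suppose that $M$ satisfies the bound in Lemma 6.

*Smoothed gradient.* Take $\tau=\sigma$ and $b=5\sigma\varepsilon/\sqrt T$. Then $\sum_tG_t^2=25\varepsilon^2\le G^2$ and $H/b=\Lambda_\sigma/5$. The $t$th entry of $\nabla J_\sigma(0)$ is $(1-\theta_t)\kappa$, where $\kappa=5\varepsilon/\sqrt{eT}$. The functions

$$A_t^j=2(\hat g_t-(1-j)\kappa)^2/\kappa^2,\qquad j\in\{0,1\},$$

sum to at least one. By Lemma 6, the mean squared error on some admissible system is at least $T\kappa^2/6=25\varepsilon^2/(6e)>\varepsilon^2$.

*Exact gradient.* Take $\tau=5\varepsilon/(L\sqrt T)$ and $b=25\varepsilon^2/(LT)$. Then $b/\tau=5\varepsilon/\sqrt T$ and $b/\tau^2=L$, so admissible systems satisfy Assumptions 1–3. Also $H/b=\Lambda/25$. The preceding argument with $\kappa=b/\tau$ gives mean squared error at least $25\varepsilon^2/6$.

*Stationarity.* Keep these values of $b$ and $\tau$, for which $2bT=50\varepsilon^2/L\le\Delta$. The functions $A_t^j=\cos^2(\hat u_t/\tau+\pi j/2)$ sum to one. On some admissible system,

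$$\mathbb E\|\nabla J(\hat{\boldsymbol u})\|^2=\frac{b^2}{\tau^2}\,\mathbb E\sum_tA_t^{\theta_t}\ge\frac{25\varepsilon^2}3.$$

*The sensing interval.* It remains to show that $M_\sigma$ and $M_\nabla$ exceed $B_0/2$. Keep the state constant. Let $r_t=\alpha_tu_t$ for $t<B_0$ and $r_t=0$ afterwards, with $\alpha$ uniform on the sphere of radius $G$ in $\mathbb R^{B_0}$. These systems satisfy Assumptions 1–3, and both gradients equal $\alpha$ padded with zeros.

Each rollout reveals one linear functional of $\alpha$. For $M\le B_0/2$, we may assume that these adaptively chosen functionals are orthonormal. By rotation invariance and induction on $M$, the component of $\alpha$ orthogonal to them is conditionally uniform on a centered sphere. Its expected squared norm is $G^2(1-M/B_0)$. Every estimator therefore has mean squared error at least $G^2/2>\varepsilon^2$ on some system of this family.

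Taking the larger of this bound and the bounds from Lemma 6, and adjusting $c$, completes the proof. ∎
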